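# Learning Continuous Deadlines under a Throughput Constraint: From Polynomial to Logarithmic Regret on Smooth Instances

Claude

*Autonomous unpublished manuscript*

***Abstract*—A controller runs tasks of $K$ types for $T$ time units, picks each task's deadline from an interval, and must keep its expected throughput at least $\alpha$. The task distributions are unknown. We show that the throughput constraint can make learning much easier. Suppose that the completion-time and reward densities have Hölder smoothness $\beta\ge1$ and that the instance is nondegenerate, which holds on an open dense subset of the strictly feasible instances. We determine the local minimax regret under zero constraint violation. If the reward–throughput frontier $v$ is affine near $\alpha$ and some optimal deadline is interior, it is $\Theta(T^{1/(2\beta+1)})$. If the frontier is curved at $\alpha$, it is $\frac12|v''(\alpha)|\sigma^2\log T$ to leading order, where $\sigma^2$ is the variance rate of the number of completions. For $\beta>1$, one policy that knows only the smoothness class attains both orders, and its realized throughput reaches $\alpha$ with probability $1-O(1/T)$. For $\beta<1$, the local minimax regret around a curved instance with noisy binary rewards is $\Omega(\sqrt T)$.**

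## I. Introduction

Consider a server that processes tasks one at a time. A task earns its reward only if it finishes, and its duration may be heavy-tailed, so the server interrupts tasks that pass a deadline. Short deadlines can raise the number of completions per unit time, but they discard long tasks, which may be the valuable ones. The server must learn which tasks to run and when to interrupt them, while meeting a throughput requirement.

Liu and Fang [1] formulated this problem and gave a policy with $\tilde O(\sqrt T)$ regret and zero constraint violation for a finite set of deadlines. A deadline, however, is naturally a continuous parameter. For a continuum of deadlines, the best bound we know is $O(\sqrt{T\log T})$, obtained without a throughput constraint [4]. Two questions arise. What does it cost to learn a deadline? What does the constraint add to that cost?

We answer both for smooth, nondegenerate instances, and the constraint can *reduce* the cost. Without it, the best deadline solves a first-order condition involving a density, which can be estimated only at a nonparametric rate. With it, the best deadline may be the point where throughput equals $\alpha$, which can be estimated at the parametric rate. The hard part of the problem then affects only the Lagrange multiplier, and the controller does not need the multiplier's exact value.

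Our contributions are as follows.

- For $\beta$-smooth densities with $\beta\ge1$, we classify the nondegenerate instances by local minimax regret. It is bounded, logarithmic, or $\Theta(T^{1/(2\beta+1)})$. In the logarithmic case we find the exact constant (Theorem 1).
- For $\beta>1$, one policy attains the logarithmic and polynomial orders without knowing the case. It also meets the throughput target on the realized path with probability $1-O(1/T)$ (Theorem 2).
- The threshold $\beta=1$ is sharp. Below it, logarithmic instances with noisy binary rewards have local minimax regret $\Omega(\sqrt T)$ (Theorem 3).

All results are asymptotic in $T$, with instance-dependent constants.

### A. A motivating scenario

**Jobs whose value grows with their length.** Let $P(X>x)=x^{-1/2}$ for $x\ge1$, and allow deadlines in $[1,10]$. A job of length $x$ pays 1 with probability $1-x^{-1/2}$, and 0 otherwise. For $\alpha\le0.145$ the constraint is slack, and the local minimax regret is $\Theta(T^{1/(2\beta+1)})$. For the same jobs and $\alpha=1/6$, it is $\frac{49}{8}\log T$ to leading order. Section VII gives the calculation.

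### B. Related work

**Learning to interrupt.** Optimal restart times for a known distribution go back to [2]. Cayci, Eryilmaz and Srikant [3], [4] learn them from bandit feedback. They obtain logarithmic regret for finitely many deadlines and, under conditions different from ours, the continuum bound quoted above. Lyapunov methods add a long-run constraint to finite action sets [1], [5].

**Logarithmic regret with constraints.** Logarithmic bounds are known for bandits with knapsacks and related models [6]–[10]. They rely on a positive gap in a finite linear program, and an interior optimal deadline has no such gap. With only noisy function values, a continuous action set forces $\Omega(\sqrt T)$ regret even for quadratic objectives [11]. Our polynomial rate is smaller because a trial also reveals the outcomes of all shorter deadlines.

**Stochastic approximation and pricing.** We use Robbins–Monro root finding [12], whose logarithmic cumulative cost was determined by Lai and Robbins [13]. The van Trees inequality [14] has been used for logarithmic regret lower bounds, for example in the censored newsvendor problem [15]. Higher-order kernels and bump perturbations are standard [16]. In pricing with inventory, Wang, Deng and Ye [17] distinguish locating a market-clearing price from maximizing revenue, with overall regret of square-root order. Our repeated correction of the throughput debt follows the idea of self-adjusting controls [18], and our queue bound follows [19]. What is new here is the separation of the regimes, with matching bounds under censoring and zero violation.

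## II. Problem formulation

An instance $\nu$ gives, for each type $k\in[K]$, the law of a completion time $X\in[1,\infty]$ and a reward $R\in[0,1]$. The two may be dependent. Different tasks are independent. This is the model of [1], except that we assume $X\ge1$ rather than $E[X]\ge1$ and allow a continuum of deadlines.

An action is a pair $a=(k,t)\in\mathcal A=[K]\times[1,d]$. For a target $\alpha\in[0,1)$, a trial of $a$ has duration, completion indicator, reward and *debt*
$$S=\min\{X,t\},\quad Y=\mathbf I\{X\le t\},\quad Z=RY,\quad W=\alpha S-Y.$$
The controller observes $(S,Y,Z)$. Note that $|W|\le d$. We write $s(a),y(a),z(a),w(a)$ for the means, and primes denote derivatives in $t$. In particular $s'=1-y$.

A policy, possibly randomized, selects actions $a_1,a_2,\dots$ up to trial $N=\min\{n:\sum_{i\le n}S_i>T\}$. Thus $T/d<N\le T+1$. The policy is *feasible*, or has zero violation, if
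$$E\Big[\sum_{n\le N}Y_n\Big]\ge\alpha T.$$
Let $\mathrm{OPT}_\nu(T)$ be the supremum of the expected reward over feasible policies that know $\nu$, and let
$$\mathrm{Regret}_\nu(T)=\mathrm{OPT}_\nu(T)-E\Big[\sum_{n\le N}Z_n\Big].$$
The virtual queue is $Q_n=\sum_{i\le n}W_i$, and the final debt is $D=Q_N$.

**Assumption 1 (Slater condition).** Some action has $w(a)<0$.

For $\beta>0$, let $\|\nu\|_\beta$ be the largest $C^{1+\beta}[1,d]$ norm of the functions $y(k,\cdot)$ and $z(k,\cdot)$. It measures $\beta$-smoothness of the densities $y'$ and $z'$. Define $\|\nu-\nu_0\|_\beta$ from the differences of these functions, and $\|\nu-\nu_0\|_{\sup}$ likewise with the uniform norm. For integer $\beta$ we use continuous derivatives, so $\|\cdot\|_1$ is the $C^2$ norm. Nothing is assumed about the tail beyond $d$.

We measure the difficulty of an instance $\nu_0$ by its *local minimax regret*
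$$\mathcal R_T(\nu_0,\beta,\delta)=\inf_\pi\ \sup_{\|\nu-\nu_0\|_\beta\le\delta}\mathrm{Regret}^\pi_\nu(T).$$
The infimum is over policies that are feasible on the whole ball.

## III. Structure of the optimal offline policy

The *frontier* is
$$v(\alpha)=\max\Big\{\frac{\int z\,dp}{\int s\,dp}:\ \int w\,dp\le0\Big\},$$
where $p$ ranges over distributions on $\mathcal A$. Given prices $\rho$ and $\lambda$, define the gap function
$$\Delta=\rho s+\lambda w-z,\qquad\text{so that}\qquad \Delta'=(\rho+\lambda\alpha)(1-y)-(z'+\lambda y').\tag{1}$$

A *certificate* is a triple $(\rho,\lambda,p)$ such that $\lambda\ge0$, $\Delta\ge0$, $p$ is supported on the zeros of $\Delta$, $\int w\,dp\le0$, and $\lambda\int w\,dp=0$. Every certificate has $\rho=v(\alpha)$. For continuous $y,z$, one exists under Assumption 1, by Lagrange duality on the compact convex hull of the points $(w/s,z/s)$. We call the zeros of $\Delta$ *active*.

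**Definition 1.** An instance with $C^2$ functions $y,z$ is *regular* if it has a certificate with two properties. First, $\Delta''>0$ at each active action with deadline in $(1,d)$, and $\Delta'\ne0$ at each active action with deadline $1$ or $d$. Second, one of the following cases holds.

- *Slack:* there is one active action $a_1$, with $w(a_1)<0$, and $\lambda=0$.
- *Mixed:* there are two active actions, with $w(a_1)<0<w(a_2)$, and $\lambda>0$.
- *Pinned:* there is one active action $a_1$, its deadline is interior, $w(a_1)=0$, $w'(a_1)\ne0$, and $\lambda>0$.

A slack or mixed instance is *free* if some active deadline is interior, and *cornered* otherwise.

In each case, any other multiplier $\lambda\ge0$ makes $\Delta$ negative somewhere. The classification is therefore unambiguous.

**Proposition 1.** Let $\beta\ge1$. Among instances with $\|\nu\|_\beta<\infty$ that satisfy Assumption 1, the regular ones are open and dense in $\|\cdot\|_\beta$. For a slack or mixed instance, $v$ is affine near $\alpha$. For a pinned instance,
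$$v''(\alpha)=-\frac{s(a_1)\Delta''(a_1)}{w'(a_1)^2}<0.$$

**The optimality equations.** Fix a regular *center* $\nu_0$ with active actions $(k_i,t_i^0)$. Let $\theta$ collect $\rho$, $\lambda$ and the interior active deadlines, and let $\theta_0$ be its value at $\nu_0$. Endpoint deadlines stay fixed. Define a square system $F_\nu(\theta)=0$ with the following entries:

- $\Delta(k_i,t_i)$ for each active action;
- $\Delta'(k_i,t_i)$ for each interior one;
- $\lambda$ in the slack case, or $w(k_1,t_1)$ in the pinned case.

Let $M$ be the Jacobian of $F_{\nu_0}$ at $\theta_0$. For a small radius $r$, let $\Theta$ be the closed Euclidean ball of radius $r$ about $\theta_0$, and put
$$J_i=[t_i^0-r,t_i^0+r]\cap[1,d],\qquad U_i=\{k_i\}\times J_i.$$
We take $r\le1$ so small that the $U_i$ are disjoint and each interior $t_i^0$ is more than $2r$ from the endpoints. Write $\kappa_i$ for $\Delta''$ at an interior active action of $\nu_0$. In the pinned case, write $b_0$ and $g_0$ for $w'$ and $(w/s)'$ at its active action.

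**Intuition.** Only the entries $\Delta'$ involve densities. In the slack and mixed cases, the column of $M$ for $t_i$ has a single nonzero entry, in the row of $\Delta'(k_i,t_i)$. An error in a density therefore moves the deadline. In the pinned case, the column for $\lambda$ has this form, so the same error moves only the multiplier.

## IV. Online policies and their regret

We first give policies for instances near a known center. Each tunes the deadlines and then settles the debt. The symbol $\Pi$ denotes Euclidean projection, and $Q$ is the current queue. The parameter $\epsilon$ lies in $(0,1/3]$. The constants $A,\omega,\zeta,C_2$ are fixed in Section VI.

Each policy has a *mean version*, used for Theorem 1, and a *strict version*, used for Theorem 2.

> **Algorithm 1** (pinned center)
>
> *Tune.* Let $m=\lfloor T/(2d)\rfloor$, $\gamma=(1+2\epsilon)/b_0$ and $\tau_1=t_1^0$. For $n=1,\dots,m$, play $(k_1,\tau_n)$, observe its debt $W_n$, and set $\tau_{n+1}=\Pi_{J_1}(\tau_n-\gamma W_n/n)$. Put $\hat t=\tau_{m+1}$.
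>
> *Settle.* A *block of length $H$* reads $Q$ once. It then plays type $k_1$ with deadline $\Pi_{J_1}\big(\hat t-\frac{Q+B}{g_0H}\big)$ until more than $H$ time has passed.
>
> - Mean version: set $B=\epsilon\log T$ and run one block, with $H$ equal to the remaining time.
> - Strict version: set $B=5dA\log T$. Run blocks with $H$ equal to half the remaining time, as long as $H\ge A\log T$. Then play arbitrarily.

For the other cases, fix a bounded kernel $\Gamma$ supported on $[0,1]$, with $\int\Gamma=1$ and $\int u^l\Gamma(u)\,du=0$ for $1\le l\le\lfloor\beta\rfloor$. From trials with deadline $t$, estimate $\Delta$ and $\Delta'$ by averaging, respectively,
$$\rho S+\lambda W-Z\qquad\text{and}\qquad(\rho+\lambda\alpha)(1-Y)-\frac{Z+\lambda Y}{h}\,\Gamma\Big(\frac{t-S}{h}\Big).\tag{2}$$
The kernel is one-sided, so no task needs to run past its deadline.

> **Algorithm 2** (slack or mixed center)
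>
> *Tune.* Start at $\theta_1=\theta_0$. For $j=1,2,\dots$, while $2^j\le\omega T$, play each active action specified by $\theta_j$ for $2^j$ trials. Estimate $F_\nu(\theta_j)$ by $\hat F_j$, using (2) with $h=r2^{-j/(2\beta+1)}$. Set $\theta_{j+1}=\Pi_\Theta(\theta_j-M^{-1}\hat F_j)$.
>
> *Settle.* Freeze the deadlines. In the slack case, play the single action. In the mixed case, play action 1 when $Q+B>0$ and action 2 otherwise.
>
> - Mean version: $B=1+\zeta^{-1}\log C_2$.
> - Strict version: $B=\zeta^{-1}\log T$.

For a pinned instance, let $V=E[W^2]$ at the active action and $\sigma^2=V/s(a_1)$. Define
$$C^*=\frac{\Delta''(a_1)\,V}{2\,w'(a_1)^2}=\frac12|v''(\alpha)|\,\sigma^2 .$$

**Theorem 1.** Let $\beta\ge1$, and let $\nu_0$ be regular with $\|\nu_0\|_\beta<\infty$.

(a) If $\nu_0$ is pinned, then
$$\lim_{\delta\downarrow0}\liminf_{T\to\infty}\frac{\mathcal R_T(\nu_0,\beta,\delta)}{\log T}=\lim_{\delta\downarrow0}\limsup_{T\to\infty}\frac{\mathcal R_T(\nu_0,\beta,\delta)}{\log T}=C^*(\nu_0).$$

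(b) If $\nu_0$ is free, then $\mathcal R_T(\nu_0,\beta,\delta)=\Theta(T^{1/(2\beta+1)})$ for every sufficiently small $\delta>0$.

(c) If $\nu_0$ is cornered, then $\mathcal R_T(\nu_0,\beta,\delta)=O(1)$ for every sufficiently small $\delta>0$.

When $\beta>1$, a suitable center can be identified from $O(\log T)$ trials with deadline $d$. This gives a policy that needs no center as input.

**Theorem 2.** Let $\beta>1$ and $L<\infty$. There is a policy, depending only on $K,d,\alpha,\beta,L,T$, with the following properties for every regular $\nu$ with $\|\nu\|_\beta\le L$ and all $T\ge T_0(\nu)$.

1. It is feasible, and $P(\sum_{n\le N}Y_n<\alpha T)=O(1/T)$.
2. Its regret is $O(\log T)$ if $\nu$ is pinned or cornered.
3. Its regret is $O(T^{1/(2\beta+1)})$ if $\nu$ is free.

These bounds are uniform on a neighborhood of $\nu$ within the class.

**Remark 1.** The exact constant $C^*$ concerns the local problem. The policy of Theorem 2 pays a further $O(\log T)$. Its initial phase uses a countable list of centers, and we make no claim about the cost of computing that list.

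## V. The role of smoothness

The logarithmic rate does not survive rougher perturbations.

**Theorem 3.** Let $\nu_0$ be pinned, with rewards in $\{0,1\}$ and $0<z'(a_1)<y'(a_1)$. Fix $0<\beta<1$ and $\delta>0$. There is $c>0$ such that the following hold for all large $T$.

(a) $\mathcal R_T(\nu_0,\beta,\delta)\ge c\sqrt T$.

(b) Suppose a policy is feasible on the ball $\|\nu-\nu_0\|_\beta\le\delta$ and has regret at most $R_0$ at $\nu_0$, where $1\le R_0\le cT^{1/3}$. Then its regret is at least $cT/R_0^2$ somewhere in the ball.

By part (b), a policy that keeps zero violation and $\tilde O(\sqrt T)$ regret on rough instances must pay $\tilde\Omega(T^{1/4})$ at $\nu_0$. Theorem 2 therefore cannot be combined with a distribution-free $\tilde O(\sqrt T)$ guarantee.

## VI. Analysis

In the local analysis, constants may depend on $\nu_0,\alpha,d,\beta,\epsilon,r$ and a bound on $\|\nu\|_\beta$. They do not depend on $T$ or otherwise on $\nu$. Constants in upper bounds remain valid when $\delta$ is decreased. Sums over trials run to $N$ unless indicated.

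### A. Preliminary technical lemmas

The Appendix proves these lemmas and Proposition 1.

**Lemma 1 (Regret decomposition).** If $\int w\,dp\le0$, then $\mathrm{OPT}(T)\ge T\int z\,dp/\int s\,dp$. For any certificate and any policy,
$$\Big|\mathrm{Regret}(T)-E\sum_n\Delta(a_n)+\lambda E[D]\Big|\le(\rho+\lambda\alpha)d.\tag{3}$$
A policy with $E[D]\le0$ is feasible. A feasible policy has $E[D]\le\alpha d$, and hence regret at least $E\sum_n\Delta(a_n)-O(1)$.

**Lemma 2 (Stability).** Let $\nu_0$ be regular and $\epsilon\in(0,1/3]$. The matrix $M$ is invertible. For each sufficiently small $r$ there are $\delta_1,c_0>0$ such that every $\nu$ with $\|\nu-\nu_0\|_1\le\delta_1$ has the following properties.

(i) The map $\Psi_\nu(\theta)=\theta-M^{-1}F_\nu(\theta)$ is $\frac14$-Lipschitz on $\Theta$. It has a fixed point $\theta^*$ with $|\theta^*-\theta_0|\le\min\{r/2,C\|\nu-\nu_0\|_1\}$. The instance $\nu$ is regular, in the same case as $\nu_0$, with prices and active deadlines $t_i^*$ given by $\theta^*$.

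(ii) For each interior active action, $|\Delta''/\kappa_i-1|\le\epsilon$ on $U_i$. Outside $\bigcup_iU_i$, we have $\Delta\ge c_0$.

(iii) In the slack and mixed cases, $w\le-c_0$ on $U_1$. In the mixed case, $w\ge c_0$ on $U_2$. In the pinned case, $w'/b_0$ and $(w/s)'/g_0$ lie in $[1-\epsilon/3,1+\epsilon/3]$ on $U_1$.

The next two lemmas concern instances in this neighborhood. They allow the algorithm to start after any fixed history of at most $\log^2T$ trials.

**Lemma 3 (Root finding).** In Algorithm 1, the errors $e_n=\tau_n-t_1^*$ satisfy
$$E[e_n^2]\le\frac{\gamma^2V(\nu)}n+O(n^{-3/2}),\qquad|E[e_n]|=O(1/n).$$
The total debt $Q^\circ$ and duration $T^\circ$ of the tuning trials satisfy
$$|E[Q^\circ]|\le C_1\log T,\qquad\|Q^\circ\|_{L^2}+\|T^\circ-m\,s(k_1,t_1^*)\|_{L^2}=O(\sqrt T).$$

**Lemma 4 (Queue bound).** There are constants $\zeta>0$, $C_2\ge1$ and $\omega\in(0,1/(8d)]$ with the following property. In the mixed case, Algorithm 2 satisfies $E[e^{\zeta|D+B|}]\le C_2$ for all large $T$ and all $0\le B\le\log^2T$.

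In the slack case we take $\omega=1/(8d)$.

**Lemma 5 (Two instances).** Suppose the gap functions of certificates for $\nu$ and $\tilde\nu$ satisfy $\Delta_\nu+\Delta_{\tilde\nu}\ge G>0$ on $U\subseteq\mathcal A$. Let $N(U)$ count the trials in $U$, and let TV be the total variation distance between the two laws of the trajectory. Then
$$E_\nu\sum_n\Delta_\nu(a_n)+E_{\tilde\nu}\sum_n\Delta_{\tilde\nu}(a_n)\ge G\big(E_\nu[N(U)]-(T+1)\mathrm{TV}\big).$$

### B. Proof of Theorem 1

**Upper bound in (a).** Run the mean version of Algorithm 1. We omit the type from the notation and write $t^*=t_1^*$. For small $\delta$ we have $V(\nu)\le(1+\epsilon)V(\nu_0)$. By Lemmas 2(ii) and 3, the expected sum of gaps during tuning is at most
$$\tfrac12(1+\epsilon)\kappa_1\sum_{n\le m}E[e_n^2]\le(1+\epsilon)^2(1+2\epsilon)^2C^*(\nu_0)\log T+O(1).\tag{4}$$

The remaining time is $H=T-T^\circ\in[T/2,T]$. Let
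$$x=\hat t-\frac{Q^\circ+B}{g_0H}$$
be the settling deadline before projection. Lemma 3 gives $E(x-t^*)^2=O(1/T)$. The settling trials therefore contribute $O(1)$ to the expected sum of gaps.

We next compute $E[D]$. Put $f(x)=(w/s)(\Pi_{J_1}x)$ and $g=(w/s)'(t^*)$. The point $t^*$ is at least $r/2$ from the endpoints of $J_1$, so
$$|f(x)-g(x-t^*)|\le C(x-t^*)^2\quad\text{for all real }x.$$
By Wald's identity, the conditional expected debt of the block is $Hf(x)+O(1)$. Writing $H=(T-ms(t^*))-(T^\circ-ms(t^*))$ and using Cauchy–Schwarz gives
$$|E[He_{m+1}]|\le T\,|E[e_{m+1}]|+O(\sqrt T)\,\|e_{m+1}\|_{L^2}=O(1).$$
It follows that
$$E[D]=E[Q^\circ]+g\,E[H(x-t^*)]+O(1)=\Big(1-\frac g{g_0}\Big)E[Q^\circ]-\frac g{g_0}B+O(1).$$

The constant $C_1$ does not depend on $\delta$. We may thus decrease $\delta$ until $|1-g/g_0|\le\min\{1/4,\epsilon/(4C_1)\}$ throughout the ball. Then $-2B\le E[D]\le0$ for large $T$, so the policy is feasible. By (3) and (4), its regret is at most
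$$\big[(1+\epsilon)^2(1+2\epsilon)^2C^*(\nu_0)+2\epsilon(\lambda(\nu_0)+1)\big]\log T+O(1).$$
Since $\epsilon$ is arbitrary, the upper bound follows.

**Lower bound in (a).** We use this form of the van Trees inequality [14]. Let $P_u$ have density $1+u\phi$ with respect to $P_0$, where $\phi$ is bounded and has mean zero. Its Fisher information is $I(u)=E_0[\phi^2/(1+u\phi)]$. For small $\eta$, give $u$ a $C^1$ prior density on $[-\eta,\eta]$ that vanishes at the endpoints and has finite information $I_0$. Then every estimator $\hat f$ of a $C^1$ function $f(u)$ from $n$ independent samples satisfies
$$E(\hat f-f(u))^2\ge\frac{(E f'(u))^2}{n\,E I(u)+I_0}.\tag{5}$$

Let $W^0(X)=\alpha\min\{X,t_1^0\}-\mathbf I\{X\le t_1^0\}$. Under type $k_1$ of $\nu_0$, it has mean zero and second moment $V(\nu_0)$. Smooth it near $t_1^0$ and recenter. This gives bounded mean-zero functions $\phi(X)$, smooth on $[1,d]$, that are arbitrarily close to $W^0$ in $L^2$.

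Fix such a $\phi$, and obtain $\nu_u$ by multiplying the law of type $k_1$ by $1+u\phi(X)$. Then $\|\nu_u-\nu_0\|_\beta=O(|u|)$. For small $\eta$, all instances with $|u|\le\eta$ lie in the ball and are pinned. Their optimal deadline $t^*(u)$ is the root of $w$ in $J_1$. By the implicit function theorem it is $C^1$, with
$$\frac{dt^*}{du}(0)=-\frac{E_0[\phi W^0]}{b_0}.$$

Consider any policy feasible on the ball. Let $\hat t_n$ be its $n$-th deadline projected onto the interval $t^*([-\eta,\eta])$. For small $\eta$,
$$\Delta_{\nu_u}(a_n)\ge\tfrac12(1-\epsilon)\kappa_1(\hat t_n-t^*(u))^2.$$
On $U_1$ this follows from Taylor's theorem. Outside $U_1$, the left side is at least $c_0$ and the right side is $O(\eta^2)$.

Every trial $n\le T/d$ takes place. Its action is a function of at most $n$ uncensored tasks of type $k_1$ and of independent randomness whose law does not involve $u$. Apply (5) to each $\hat t_n$, sum over $n\le T/d$, and use Lemma 1:
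$$\liminf_{T\to\infty}\frac{\mathcal R_T(\nu_0,\beta,\delta)}{\log T}\ge\frac{(1-\epsilon)\kappa_1}{2}\cdot\frac{(E[dt^*/du])^2}{E I(u)}.$$
As $\eta\to0$, the last fraction tends to $(E_0[\phi W^0])^2/(b_0^2E_0[\phi^2])$. Letting $\epsilon\to0$ and $\phi\to W^0$ gives $C^*(\nu_0)$.

**Upper bounds in (b) and (c).** Run the mean version of Algorithm 2. The kernel term in (2) has mean
$$\int_0^1\Gamma(u)\,(z'+\lambda y')(t-hu)\,du=(z'+\lambda y')(t)+O(h^\beta)$$
and second moment $O(1/h)$. The other terms are bounded and unbiased. Put $q=\beta/(2\beta+1)$. Conditionally on the past, $\hat F_j-F_\nu(\theta_j)$ then has root mean square $O(2^{-jq})$.

Projection onto $\Theta$ does not increase the distance to $\theta^*$. Lemma 2(i) gives
$$\|\theta_{j+1}-\theta^*\|_{L^2}\le\tfrac14\|\theta_j-\theta^*\|_{L^2}+O(2^{-jq}).$$
Since $2^q<4$, induction yields $\|\theta_j-\theta^*\|_{L^2}=O(2^{-jq})$.

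Active endpoint actions have gap zero, and interior ones have gap $O(|\theta_j-\theta^*|^2)$. The total expected gap is therefore at most
$$C\sum_{j:\,2^j\le\omega T}2^{j(1-2q)}+CT\cdot T^{-2q}=O(T^{1/(2\beta+1)}).\tag{6}$$
It is zero in the cornered case.

In the slack case, $\lambda=0$ and every action played has $w<0$, so $E[D]\le0$. In the mixed case, Lemma 4 and Jensen's inequality give $|E[D]+B|\le B-1$. Lemma 1 now gives feasibility and the stated bounds.

**Lower bound in (b).** Choose an interior active action $(k_i,t_i^0)$ of $\nu_0$. At this action,
$$z'+\lambda y'=(\rho+\lambda\alpha)(1-y)>0.\tag{7}$$
The equality is $\Delta'=0$. If $y=1$ there, then $\Delta$ is constant to the right of $t_i^0$, contradicting $\Delta''>0$. If $\rho+\lambda\alpha=0$, then $\Delta=-\lambda y-z\le0$, so $\Delta$ vanishes identically. This also contradicts regularity.

Fix a smooth function $\psi:\mathbb R\to[0,1]$ supported in $[-1,1]$ with $\psi(0)=1$. Let $h=T^{-1/(2\beta+1)}$. Obtain $\nu$ by multiplying the law of type $k_i$ by
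$$1+\eta h^\beta\psi\big((X-t_i^0)/h\big)$$
and normalizing. The normalizing factor is $1+O(\eta h^{1+\beta})$. We have $\|\nu-\nu_0\|_\beta=O(\eta)$, so $\nu$ lies in the ball for small $\eta$. The $\chi^2$ divergence per task is $O(\eta^2h^{2\beta+1})=O(\eta^2/T)$. Pinsker's inequality gives $\mathrm{TV}=O(\eta)$.

By (1) and (7), the entry of $F_\nu(\theta_0)$ for $\Delta'(k_i,t_i)$ equals $-c\eta h^\beta(1+O(h))$ for a constant $c>0$. All other entries are $O(\eta h^{1+\beta})$. The column of $M$ for $t_i$ has only one nonzero entry, $\kappa_i$, and it lies in this same row. Hence
$$\xi:=\Psi_\nu(\theta_0)-\theta_0=(c/\kappa_i)\,\eta h^\beta\,(\mathbf e+O(h)),$$
where $\mathbf e$ is the unit vector for $t_i$. The contraction property gives $|\theta^*-\theta_0-\xi|\le\frac14|\theta^*-\theta_0|\le\frac13|\xi|$. Thus $t_i^*-t_i^0\ge c'\eta h^\beta$. By Lemma 2(ii),
$$\Delta_{\nu_0}+\Delta_\nu\ge c''\eta^2h^{2\beta}\quad\text{on }U_i.$$

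Take a policy feasible on the ball. We may assume that its regret at $\nu_0$ is at most $T^{1/(2\beta+1)}$. Lemmas 1 and 2 then show that it plays outside $\bigcup_jU_j$ only $o(T)$ times in expectation. In the slack case this gives $E_{\nu_0}[N(U_i)]=\Omega(T)$.

In the mixed case, $\lambda>0$ and (3) also give $|E_{\nu_0}[D]|=o(T)$. Write $n_j=E_{\nu_0}[N(U_j)]$. Lemma 2(iii) yields
$$c_0n_1\le dn_2+o(T),\qquad c_0n_2\le dn_1+o(T),\qquad n_1+n_2\ge T/d-o(T).$$
Again $n_i=\Omega(T)$, with a constant independent of $\eta$.

For a small fixed $\eta$, Lemmas 5 and 1 show that the two regrets sum to $\Omega(Th^{2\beta})=\Omega(T^{1/(2\beta+1)})$. ∎

### C. Proof of Theorem 2

**Step 1: the strict versions.** Fix a regular center and $\epsilon=1/3$. Let $\nu$ lie in the neighborhood of Lemma 2, with $\|\nu\|_\beta\le L$. Start the strict version after a fixed history of $n_0\le\log^2T$ trials. We claim that, for large $T$,
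$$E[D]\le-1,\qquad-\lambda E[D]=O(\log T),\qquad P(D>0)=O(1/T).\tag{8}$$
We also claim that the expected sum of subsequent gaps is $O(T^{1/(2\beta+1)})$ in the free case and $O(\log T)$ otherwise.

For Algorithm 2, the gap bound (6) is unchanged. In the mixed case, (8) follows from Lemma 4 by the inequalities of Jensen and Markov. In the slack case, $D$ is at most $dn_0-c_0(T/d-n_0)$ plus a martingale with at most $T+1$ bounded increments. Azuma's inequality then gives (8).

For Algorithm 1, tuning costs $O(\log T)$ by Lemma 3. Let $H_j$ be the length of block $j$, and let $q_j$ be the value of $Q+B$ at its start. Put $u_j=|q_j|/H_j$ and $e=\hat t-t_1^*$. Lemma 3 gives $E[u_1^2]+E[e^2]=O(1/T)$. Also $(H_j-d)/2\le H_{j+1}\le H_j/2$. So every executed block has $H_j\asymp2^{-j}T$ and $H_{j+1}\ge H_j/3$.

Let $f_j$ be the value of $w/s$ at the block's deadline, and write
$$q_{j+1}=q_j+H_jf_j+\xi_j.$$
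Up to $O(1)$, the term $\xi_j$ is the sum of $W_n-f_jS_n$ over the block. This sum is a stopped martingale with at most $H_j+1$ bounded increments.

If $|e|+u_j/|g_0|\le r/2$, the projection is inactive. The mean value theorem and Lemma 2(iii) then give $f_j=\tilde g\,(e-q_j/(g_0H_j))$ with $|\tilde g/g_0-1|\le1/8$. Consequently
$$u_{j+1}\le\tfrac38u_j+6|g_0||e|+3|\xi_j|/H_j.\tag{9}$$

Let $\mathcal E$ be the event that $u_1$, $|e|$ and all $|\xi_j|/H_j$ are at most a small constant $c_1$. On $\mathcal E$, induction with (9) gives $u_j\le Cc_1\le1$ and shows that the projection is never active. Choose $A$ large in terms of $c_1$. Chebyshev's inequality for $u_1$ and $e$, and Azuma's inequality for the blocks, give $P(\mathcal E^c)=O(1/T)$.

Taking $L^2$ norms in (9) on $\mathcal E$ gives $E[u_j^2;\ \mathcal E,\ \text{block }j\text{ is run}]=O(2^j/T)$. On $\mathcal E$, the gaps in block $j$ sum to at most $CH_j(e^2+u_j^2)$. Each of the $O(\log T)$ blocks therefore costs $O(1)$ in expectation.

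After the last block, less than $2A\log T$ time remains, and $|Q+B|\le A\log T$ on $\mathcal E$. The remaining trials cost $O(\log T)$, and $|D+B|\le4dA\log T$ on $\mathcal E$. The event $\mathcal E^c$ contributes $O(1)$ to the expected debt and to the expected sum of gaps. Since $B=5dA\log T$, the claims follow.

**Step 2: finding a center.** Let $\mathcal H=\{\nu:\|\nu\|_\beta\le L\}$. Since $\beta>1$, the Arzelà–Ascoli theorem shows that uniform convergence within $\mathcal H$ implies $C^2$ convergence. Each regular center in $\mathcal H$ therefore has a closed $\|\cdot\|_{\sup}$-ball in $\mathcal H$ on which Step 1 applies. By separability, the corresponding open balls of countably many centers $\nu^{(1)},\nu^{(2)},\dots$ cover all regular instances in $\mathcal H$. Denote their radii by $\varepsilon_1,\varepsilon_2,\dots$

The policy begins with rounds in which every type is played once with deadline $d$. Let $\hat\nu_n$ denote the empirical functions $y,z$ after $n$ rounds. Stop at the first $n$ for which some $i\le n/\log T$ satisfies
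$$\|\hat\nu_n-\nu^{(i)}\|_{\sup}+2\sqrt{\log T/n}\le\varepsilon_i.$$
Take the least such $i$, and run the strict version with center $\nu^{(i)}$.

Apply Hoeffding's inequality with radius $\sqrt{3\log T/n}$ on a grid of spacing at most $1/T$. The empirical functions are monotone and the true functions are $L$-Lipschitz. Hence, for large $T$, with probability at least $1-T^{-2}$,
$$\|\hat\nu_n-\nu\|_{\sup}\le2\sqrt{\log T/n}\quad\text{for all }n\le T+1.$$

On this event the selected ball contains $\nu$. A regular $\nu$ lies in one of the open balls, so the rule stops within $A'\log T$ rounds, where $A'$ can be chosen uniformly near $\nu$. The selected index is at most $A'$. Only finitely many centers can therefore be selected, and the constants from Step 1 are uniformly bounded.

Condition on an initial phase that ends in this way, and apply Step 1. That phase adds $O(\log T)$ to the sum of gaps. The exceptional event adds $o(1)$ to the expected gaps and debt. Lemma 1 gives feasibility and the regret bounds. Finally, $D\le0$ implies $\sum_nY_n\ge\alpha T$. ∎

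### D. Proof of Theorem 3

Write $t^0=t_1^0$, and let $\Delta_0,z_0$ belong to $\nu_0$. We keep all completion-time laws fixed and change $z$ only for type $k_1$ near $t^0$. A small change in $z'$ is realized by binary rewards with conditional mean $z'/y'$. The KL divergence per task between two such instances is $O(\int(z_1'-z_2')^2dt)$.

(a) Choose a smooth $\chi:\mathbb R\to[0,1]$ that vanishes on $[-1,1]$ and equals 1 outside $[-2,2]$. Choose smooth $\psi_1,\psi_2\ge0$, supported in $[-3,3]$, with
$$\psi_1(0)=0,\qquad\psi_2(\pm1)=0,\qquad\psi_1+\psi_2\ge1\text{ on }[-2,2].$$
Put $u=(t-t^0)/h$ and $G=\eta/\sqrt T$. For $j=1,2$ define
$$\Delta_j=\chi(u)\Delta_0+G\psi_j(u),\qquad z_j=z_0+\Delta_0-\Delta_j.$$

The function $(1-\chi(u))\Delta_0$ is $O(h^2)$, its first derivative is $O(h)$, and its second is $O(1)$. Its $C^{1+\beta}$ norm is thus $O(h^{1-\beta})$. Fix $h$ small. For large $T$, both instances then lie in the ball.

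Both instances have certificates with the original prices. The first uses the deadline $t^0$. The second mixes $t^0-h$ and $t^0+h$, where $w$ has opposite signs. For large $T$ we have $\Delta_1+\Delta_2\ge G$ on all of $\mathcal A$. The KL divergence per task is $O(G^2/h)$, so $\mathrm{TV}\le1/(4d)$ for small $\eta$. Lemma 5 with $U=\mathcal A$, together with Lemma 1, proves (a).

(b) Put $h=\eta/R_0$. With the bump $\psi$ used earlier, define
$$z_1=z_0+\Lambda h^2\psi\big((t-t^0-2h)/h\big).$$
Mix the deadlines $t^0\pm2h$ so that the mean debt is zero. The weights tend to $1/2$ as $h\to0$, and both original gaps are $O(h^2)$. For a large constant $\Lambda$, this mixture has reward rate at least $\rho+h^2$ in the new instance. Hence $\mathrm{OPT}_1\ge(\rho+h^2)T$. For small $\eta$, the new instance lies in the ball.

Let $N'$ count trials of type $k_1$ with deadline above $t^0+h$. Each has original gap $\Omega(h^2)$, so $E_0[N']\le CR_0/h^2$. Only these trials distinguish the instances, and each contributes $O(h^3)$ to the KL divergence. The total divergence is $O(\eta)$. Therefore
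$$E_1[N']\le CR_0^3/\eta^2+C\sqrt\eta\,T\le\frac{T}{4\Lambda},$$
provided that first $\eta$ and then $c$ are chosen small.

The instances share $s$ and $w$. Feasibility and $\Delta_0\ge0$ thus give $E_1\sum_nz_0(a_n)\le\rho T+O(1)$. The regret in the new instance is at least
$$h^2T-\Lambda h^2E_1[N']-O(1)\ge\frac{\eta^2T}{2R_0^2}.\qquad∎$$

## VII. A worked example

For the scenario of Section I-A,
$$y=1-t^{-1/2},\qquad z=y^2/2,\qquad s=2\sqrt t-1.$$
The throughput $y/s$ increases up to $t_c=(1+1/\sqrt2)^2\approx2.91$ and then decreases. The reward rate $z/s$ does the same, with its maximum at $t_r=((3+\sqrt5)/2)^2\approx6.85$.

For $t^*\in(t_c,t_r]$, set $\lambda=-(z/s)'/(y/s)'\ge0$ and $\mu=(z+\lambda y)/s$, both evaluated at $t^*$. Then $\Delta=\mu s-\lambda y-z$ satisfies $\Delta(t^*)=\Delta'(t^*)=0$, and
$$\Delta'(t)=t^{-1/2}\Big(\mu-\frac{1+\lambda-t^{-1/2}}{2t}\Big).$$
The fraction is unimodal and has negative derivative for $t>9/4$. Since $\Delta(1)=\mu>0$, the function $\Delta$ is nonnegative, its only zero is $t^*$, and $\Delta''(t^*)>0$. Evaluating the throughput at $t_r$ and $t_c$ gives the two regimes:

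| Throughput target | Case | Local minimax regret ($\beta\ge1$) |
|---|---|---|
| $0\le\alpha<\frac{7-3\sqrt5}{2}\approx0.146$ | free | $\Theta(T^{1/(2\beta+1)})$ |
| $\frac{7-3\sqrt5}{2}<\alpha<3-2\sqrt2\approx0.172$ | pinned | $C^*\log T$ to leading order |

At $\alpha=1/6$ we have $t^*=4$, $\lambda=1/2$, $w'=1/48$, $\Delta''=3/256$ and $V=49/108$. Hence $C^*=49/8$.

## Appendix

### A. Proof of Lemma 1

Since $T<\sum_nS_n\le T+d$, the identity $\sum_nY_n=\alpha\sum_nS_n-D$ proves both statements about feasibility. If actions are drawn independently from $p$ with $\int w\,dp\le0$, Wald's identity gives $E[D]\le0$ and the stated reward bound. In particular $\mathrm{OPT}\ge\rho T$.

For any policy, optional stopping gives
$$E\sum_nZ_n=\rho\,E\sum_nS_n+\lambda E[D]-E\sum_n\Delta(a_n).$$
Applied to feasible policies, this yields $\mathrm{OPT}\le\rho T+(\rho+\lambda\alpha)d$. Subtracting the identity from OPT gives (3). ∎

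### B. Proof of Lemma 2

In the slack and mixed cases, the column for each interior $t_i$ has the single nonzero entry $\kappa_i$. Delete these columns and the corresponding rows. The remaining $2\times2$ matrix has determinant $s(a_1)$ in the slack case and $s(a_1)w(a_2)-s(a_2)w(a_1)>0$ in the mixed case. In the pinned case, the rows of $M$ are $(s,0,0)$, $(s',b_0,\kappa_1)$ and $(0,0,b_0)$. So $M$ is always invertible.

The Jacobian of $\Psi_{\nu_0}$ is continuous and vanishes at $\theta_0$. Also $\|F_\nu-F_{\nu_0}\|_{C^1(\Theta)}=O(\|\nu-\nu_0\|_1)$. For small $r$ and then small $\delta_1$, the map $\Psi_\nu$ is therefore $\frac14$-Lipschitz and maps $\Theta$ into itself. Its fixed point satisfies $|\theta^*-\theta_0|\le\frac43|\Psi_\nu(\theta_0)-\theta_0|$, which gives the distance bound.

With the prices from $\theta^*$, the new gap function tends to the original one in $C^2$ as $\delta_1\to0$. Continuity and compactness give (ii) and (iii). The new gap is strictly convex on each interior $U_i$ and strictly monotone on each endpoint $U_i$. The equations $F_\nu(\theta^*)=0$ then show that it is nonnegative, with exactly the required zeros. The strict inequalities in Definition 1 persist. ∎

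### C. Proof of Lemma 3

Lemma 2(iii) gives $1+\epsilon\le\gamma w'\le2$ on $J_1$. The second moment of $W$ is Lipschitz in the deadline, because $y'$ is bounded. Projection does not increase $|e_n|$. So $x_n=E[e_n^2]$ satisfies
$$x_{n+1}\le\Big(1-\frac2n\Big)x_n+\frac{\gamma^2V(\nu)+C\sqrt{x_n}}{n^2}.$$
Multiply by $n(n-1)$ and sum from $n=2$:
$$n(n-1)x_{n+1}\le\gamma^2V(\nu)(n-1)+C\sum_{i=2}^n\sqrt{x_i}.$$
Boundedness of $x_i$ first gives $x_n=O(1/n)$. Substituting this back gives the stated second-moment bound.

For the mean, use $w(\tau_n)=w'(t_1^*)e_n+O(e_n^2)$. The projection moves the iterate by $O(1/n)$. For large $n$ it acts only if $|e_n|\ge r/4$, which has probability $O(1/n)$. Hence, for $n\ge2$,
$$|E[e_{n+1}]|\le\Big(1-\frac{1+\epsilon}n\Big)|E[e_n]|+\frac C{n^2}.$$
Induction gives $|E[e_n]|\le C'/n$ for a sufficiently large $C'\ge C/\epsilon$. Summing $E[w(\tau_n)]=O(1/n)$ bounds $E[Q^\circ]$.

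Finally, each of $Q^\circ$ and $T^\circ-m\,s(k_1,t_1^*)$ is a martingale with $m$ bounded increments plus a term bounded by $C\sum_{n\le m}|e_n|$. Both parts have $L^2$ norm $O(\sqrt T)$. ∎

### D. Proofs of Lemmas 4 and 5

For Lemma 4, set $\zeta=c_0/d^2$ and $\zeta'=c_0^2/(2d^3)$. Let $T_n$ be the time elapsed after $n$ trials, and put
$$\Phi_n=\exp\big(\zeta|Q_n+B|-\zeta'(T-T_n)\big).$$
Suppose $|Q_n+B|\ge d$ during settling. The increment of $|Q_n+B|$ is then bounded by $d$ and has conditional mean at most $-c_0$. Hoeffding's lemma gives
$$E[\Phi_{n+1}\mid\text{past}]\le\Phi_n\exp(-\zeta c_0+\zeta^2d^2/2+\zeta'd)=\Phi_n.$$
If instead $|Q_n+B|<d$, then $\Phi_{n+1}\le Ce^{-\zeta'(T-T_n)}$. The sum of these bounds over $n<N$ is at most $C/(1-e^{-\zeta'})$, since each trial takes at least one time unit.

Choose $\omega=\zeta'/(8d(\zeta+\zeta'))$. At most $4\omega T+\log^2T$ trials precede settling, so $\Phi\le1$ at its start when $T$ is large. It follows that $E[\Phi_N]\le C_2$ for a constant $C_2$. Since $T_N>T$, we have $\Phi_N\ge e^{\zeta|D+B|}$. ∎

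For Lemma 5, the variable $\sum_n\min\{\Delta_{\tilde\nu}(a_n),G\}$ lies in $[0,G(T+1)]$. Its expectations under the two instances differ by at most $G(T+1)\mathrm{TV}$. Now use $\Delta_\nu+\min\{\Delta_{\tilde\nu},G\}\ge G$ on $U$. ∎

### E. Proof of Proposition 1

**The frontier.** In the slack and mixed cases, vary $\alpha$ while keeping $\lambda$ and $\rho+\lambda\alpha$ fixed. This preserves $\Delta$ and, locally, the signs of $w$ at the active actions. So $v$ is locally affine.

In the pinned case, a small change in $\alpha$ is a small $C^2$ change in $w$, and the proof of Lemma 2 applies. Thus $v(y/s)=z/s$ for deadlines near the active one. With the original $\alpha$ and prices, this reads
$$v(y/s)+\lambda\,y/s=\rho+\lambda\alpha-\Delta/s.$$
At the active deadline, $(y/s)'=-w'/s\ne0$ and $\Delta=\Delta'=0$. Differentiating twice gives the formula for $v''$.

**Openness and density.** Openness is Lemma 2. For density, first mix each type with a small amount of a fixed smooth law, so that for every type
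$$0<z(1)<y(1),\qquad0<z'<y',\qquad y(d)<1.$$
All nearby functions $(y,z)$ then come from instances.

Take a certificate with the smallest $\lambda$. Keeping its prices fixed, we may make arbitrary small smooth changes to $w$ and $\Delta$. Indeed, they determine the other functions continuously through $s'=1-\alpha s+w$ with $s(1)=1$, $y=\alpha s-w$, and $z=\rho s+\lambda w-\Delta$.

Given one or two zeros of $\Delta$, we can *isolate* them. To do so, add a small nonnegative smooth function that vanishes exactly there, with positive second derivative at interior zeros and nonzero derivative at endpoint zeros.

Some zero has $w\le0$. If $\lambda=0$, isolate it and lower $w$ slightly, which gives a slack instance. If $\lambda>0$ and another zero has $w>0$, isolate both and lower $w$ slightly, which gives a mixed instance.

In the remaining case, $\lambda>0$ and all zeros have $w\le0$. Minimality of $\lambda$ gives a sequence of actions with $w>0$ and $\Delta/w\to0$. At a limit point $(k,\bar t)$ we have $\Delta=w=\Delta'=0$. Add to $\Delta$ a small multiple of $(t-\bar t)^2$ on type $k$ and a small positive constant on the other types. Now $(k,\bar t)$ is the only zero, and $\Delta''>0$ there.

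If $\bar t$ is an endpoint, subtract from $\Delta(k,\cdot)$ its tangent line at a sufficiently close interior point. That point becomes the only zero. A small affine change of $w$ finally gives $w=0$ and $w'\ne0$ at the zero, so the resulting instance is pinned. ∎
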